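# A short proof that the sparse-SOS relaxation refines ESDP in noiseless sensor network localization

Claude

*Autonomous unpublished manuscript*

**Abstract** Gouveia and Pong proved that, when distances are exact and every sensor has a sensor neighbor, any positions recovered from Nie's sparse sum of squares (SOS) relaxation can also be recovered from the edge-based semidefinite programming (ESDP) relaxation. We prove this by linearizing a single sum of squares, which gives feasibility and optimality together. The argument needs no Schur complements, determinants or splitting into coordinates. We also give short proofs of their degree one equivalence and their trace test. Two small networks show that the inclusion can be strict, and that the sparse-SOS relaxation is not comparable with the Biswas–Ye semidefinite programming (SDP) relaxation.

**Keywords** Sensor network localization · Sum of squares · Semidefinite programming · Riesz functional

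## 1 Introduction

A sensor network consists of *sensors* $x_1,\dots,x_m\in\mathbb R^2$, whose positions are unknown, and *anchors* $x_{m+1},\dots,x_n\in\mathbb R^2$, whose positions are given. For each pair $(i,j)$ in a set $\mathcal A$ of *edges*, we have a measurement $d_{ij}$ of the distance between the *neighbors* $x_i$ and $x_j$. The localization problem asks for the sensor positions. It is *noiseless* if the true positions satisfy $\|x_i^{\rm true}-x_j^{\rm true}\|=d_{ij}$ on every edge.

Since the problem is NP-hard, it is often replaced by a convex one. Among the choices are the SDP relaxation [2], the ESDP relaxation [11], and SOS relaxations [4, 7]. Gouveia and Pong [3] compared these. Their main result [3, Theorem 2] is that, in the noiseless case, the positions recovered from Nie's sparse-SOS relaxation form a subset of those recovered from ESDP.

Their proof, the only earlier one we know of, builds an ESDP matrix edge by edge and then has two stages. For feasibility, it extracts one moment submatrix for each coordinate, takes a Schur complement in each, and identifies the sum with a third Schur complement. For optimality, it compresses each moment matrix to a $2\times2$ matrix whose determinant bounds the error on that edge. We write the same ESDP matrix in closed form and replace both stages by the expansion of one sum of squares, displayed in (5) below. No external result is used.

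The ingredients are not new. Passing from moments to a Biswas–Ye matrix is due to Kim, Kojima and Waki [4]. Treating a moment vector as a linear functional that is nonnegative on squares is standard [6]. So is expanding a centered square, which is the usual proof of Jensen's inequality for the square function; see [5], [1, Lemma 3.5] and [8, Lemma C.1] for such inequalities for these functionals. Our contribution is to combine them into one inequality that contains the whole theorem.

Sections 2 and 3 give the definitions. The main proof is in Sect. 4, and nothing after it is needed for that proof. Section 5 treats the trace test. Section 6 proves strictness and incomparability, for which [3] gave numerical evidence.

## 2 Notation

Edges $(i,j)$ have $i<j$ and $i\le m$. Those with $j\le m$ form $\mathcal A^s$, and the others form $\mathcal A^a$. As in [3], we assume throughout that every sensor has a neighbor that is a sensor.

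We regard the coordinates of the sensors $x_i=(x_i^1,x_i^2)^T$ as variables and the anchors as constants. Let $\beta^k$ be the set of monomials of degree at most $k$. For $(i,j)\in\mathcal A^s$, let $\beta^k_{ij}$ consist of those involving only $x_i$ and $x_j$. Put

$$g_{ij}:=\|x_i-x_j\|^2-d_{ij}^2,\qquad p:=\sum_{(i,j)\in\mathcal A}g_{ij}^2 .$$

A polynomial is *local* if it lies in the span of $\beta^2_{kl}$ for some $(k,l)\in\mathcal A^s$. By our assumption, $g_{ij}-t$ is local for every $(i,j)\in\mathcal A$ and $t\in\mathbb R$.

For a real vector $y$ indexed by $\beta^k$, the *linearization*, or Riesz functional, is $L_y(\sum_s c_s s):=\sum_s c_sy_s$. It acts entrywise on vectors and matrices of polynomials. The moment matrix of a set $\beta$ of monomials is $M_\beta(y):=(y_{st})_{s,t\in\beta}$, so that

$$L_y(f^2)=c^TM_\beta(y)\,c\qquad\text{for } f=\sum_{s\in\beta}c_s s. \tag{1}$$

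## 3 Convex relaxations

### 3.1 SDP type relaxations

The variable is a symmetric matrix of the form

$$Z=\begin{pmatrix}U&X^T\\X&I_2\end{pmatrix},\qquad X\in\mathbb R^{2\times m}, \tag{2}$$

and the columns $X_1,\dots,X_m$ of $X$ are the recovered positions. With $e_i$ the unit vectors of $\mathbb R^m$, set

$$a_{ij}:=\begin{pmatrix}e_i-e_j\\0\end{pmatrix}\ \text{ on }\mathcal A^s,\qquad a_{ij}:=\begin{pmatrix}e_i\\-x_j\end{pmatrix}\ \text{ on }\mathcal A^a,\qquad \ell_{ij}(Z):=a_{ij}^TZa_{ij}.$$

Both relaxations minimize $\sum_{(i,j)\in\mathcal A}|\ell_{ij}(Z)-d_{ij}^2|$. The SDP relaxation requires $Z\succeq0$. The ESDP relaxation requires only that, for each $(k,l)\in\mathcal A^s$, the principal submatrix indexed by $\{k,l,m+1,m+2\}$ be positive semidefinite. The blocks $X$ of their optimal solutions form the sets $\mathcal P_{\rm sdp}$ and $\mathcal P_{\rm esdp}$.

### 3.2 SOS type relaxations

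In moment form, Nie's sparse-SOS relaxation [7] is

$$\min_{y\in\mathbb R^{\beta^4}}\ L_y(p)\quad\text{s.t.}\quad L_y(1)=1,\qquad M_{\beta^2_{kl}}(y)\succeq0\quad\forall(k,l)\in\mathcal A^s. \tag{3}$$

By (1), the matrix constraints say precisely that

$$L_y(f^2)\ge0\qquad\text{for every local } f. \tag{4}$$

Let $\mathcal S_{\rm spmom}$ be the solution set of (3). The positions recovered from $y$ are $X(y):=(L_y(x_1)\ \cdots\ L_y(x_m))$, and $\mathcal P_{\rm spmom}:=\{X(y):y\in\mathcal S_{\rm spmom}\}$.

The dense SOS relaxation imposes $M_{\beta^2}(y)\succeq0$ in (3), and its optimal positions form $\mathcal P_{\rm mom}$. The degree one SOS relaxation [4] minimizes $\sum_{(i,j)\in\mathcal A}|L_y(g_{ij})|$ over $y\in\mathbb R^{\beta^2}$, subject to $L_y(1)=1$ and $M_{\beta^1}(y)\succeq0$.

## 4 Relationship between the relaxations

We begin with the main result, which is Theorem 2 of [3].

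**Theorem 1** *If the problem is noiseless, then $\mathcal P_{\rm spmom}\subseteq\mathcal P_{\rm esdp}$.*

*Proof* Let $y\in\mathcal S_{\rm spmom}$ and $L:=L_y$. Evaluation at the true positions is a feasible functional for (3) with objective value $0$, so $L(p)\le0$. Put

$$V:=(x_1\ \cdots\ x_m\ \ I_2),\qquad Z:=L(V^TV).$$

Then $Z$ has the form (2) with $X=X(y)$, and $v^TZv=L(\|Vv\|^2)$ for all $v\in\mathbb R^{m+2}$. Since $Va_{ij}=x_i-x_j$, the residual $r_{ij}:=\ell_{ij}(Z)-d_{ij}^2$ equals $L(g_{ij})$.

Let $v$ be supported on $\{k,l,m+1,m+2\}$, where $(k,l)\in\mathcal A^s$. The entries of $Vv$ are local, as are the $g_{ij}-r_{ij}$. Hence (4) gives

$$0\le L\Big(\|Vv\|^2+\sum_{\mathcal A}(g_{ij}-r_{ij})^2\Big)=v^TZv+L(p)-\sum_{\mathcal A}r_{ij}^2\le v^TZv-\sum_{\mathcal A}r_{ij}^2. \tag{5}$$

Thus $v^TZv\ge0$, so $Z$ is feasible for ESDP. Taking $v=0$ shows that every residual vanishes, so $Z$ is optimal. □

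The entries $u_{kl}=L(x_k^Tx_l)$ are those used in [3], so this also proves Corollary 1 there.

*Remark 1* For the dense relaxation, (4) holds for every $f$ of degree at most two. Then (5) holds for every $v$, and we obtain $\mathcal P_{\rm mom}\subseteq\mathcal P_{\rm sdp}$ in the noiseless case. Both arguments work in $\mathbb R^d$ with $I_d$ in place of $I_2$.

*Remark 2* Exact distances and the optimality of $y$ were used only to get $L(p)\le0$. For arbitrary data and any $y$ feasible for (3), apply (4) to the two parts of the sum of squares in (5) separately. This shows that $Z$ is feasible for ESDP and that $\sum_{\mathcal A}r_{ij}^2\le L_y(p)$.

The same formula for $Z$ describes the equivalence in [3, Theorem 1]. The first half below is due to [4]. The second half is the construction credited to Tseng in [3], written with Gram vectors.

**Theorem 2** *With or without noise, $y\mapsto L_y(V^TV)$ maps the feasible set of the degree one SOS relaxation onto that of the SDP relaxation, and it preserves objective values.*

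*Proof* If $y$ is feasible and $Z=L_y(V^TV)$, then $Z$ has the form (2), and $v^TZv=L_y(\|Vv\|^2)\ge0$ for all $v$ by (1). As before, $\ell_{ij}(Z)-d_{ij}^2=L_y(g_{ij})$.

Conversely, a feasible $Z$ is the Gram matrix of vectors $z_1,\dots,z_m,w_1,w_2$, with $w_1,w_2$ orthonormal. Put $t_i:=z_i^Tw_1$ and assign vectors to the monomials of $\beta^1$ by

$$1\mapsto w_2,\qquad x_i^1\mapsto t_iw_2,\qquad x_i^2\mapsto z_i-t_iw_1 .$$

Each monomial of $\beta^2$ factors into two members of $\beta^1$ in just one way, up to order. So the Gram matrix of the assigned vectors is $M_{\beta^1}(y)$ for some $y$. We have $L_y(1)=1$, $L_y(x_i^k)=z_i^Tw_k$ and $L_y(x_i^Tx_j)=z_i^Tz_j$ for $i,j\le m$. Hence $y$ is feasible and $L_y(V^TV)=Z$. □

## 5 Testing accuracy by the individual trace

For $y\in\mathcal S_{\rm spmom}$, the *individual trace* [3] of sensor $i$ is

$$\mathrm{Tr}_i(y):=L_y(\|x_i\|^2)-\|L_y(x_i)\|^2=L_y\big(\|x_i-L_y(x_i)\|^2\big).$$

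It is nonnegative by (4). The test in [3, Theorem 3], modeled on [10, Proposition 4.1], also follows by linearizing a sum of squares.

**Theorem 3** *With or without noise, suppose that $\mathrm{Tr}_i(y)=0$ at a relative interior point $y$ of $\mathcal S_{\rm spmom}$. Then $L_w(x_i)=L_y(x_i)$ and $\mathrm{Tr}_i(w)=0$ for all $w\in\mathcal S_{\rm spmom}$.*

*Proof* Put $c:=L_y(x_i)$. For $w\in\mathcal S_{\rm spmom}$,

$$L_w(\|x_i-c\|^2)=\mathrm{Tr}_i(w)+\|L_w(x_i)-c\|^2\ge0 .$$

The left side is linear in $w$ and attains its minimum $0$ at the relative interior point $y$. It therefore vanishes on all of $\mathcal S_{\rm spmom}$, and so do both terms on the right. □

## 6 Exact examples

Both examples are noiseless, so all the relaxations have optimal value $0$. The first has the graph of [3, Example 5], up to relabeling, with positions chosen to allow a check by hand. Its spurious SDP solution comes from a realization in a higher dimension, as in [9].

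*Example 1* Take anchors $x_3=(0,0)^T$, $x_4=(1,0)^T$, $x_5=(0,2)^T$ and true positions $x_1^{\rm true}=(0,1)^T$, $x_2^{\rm true}=(1,1)^T$. Let $\mathcal A=\{(1,2),(1,3),(1,4),(2,3),(2,5)\}$. As $m=2$, we have $\mathcal P_{\rm spmom}=\mathcal P_{\rm mom}$ and $\mathcal P_{\rm esdp}=\mathcal P_{\rm sdp}$.

Let $y\in\mathcal S_{\rm spmom}$. Each $L_y(g_{ij}^2)$ is zero, and the form $(f,h)\mapsto L_y(fh)$ is positive semidefinite on polynomials of degree at most two. Hence $L_y(hg_{ij})=0$ for every such $h$. The second coordinate $x_1^2$ of the first sensor satisfies the identity

$$x_1^2-1=\tfrac12(g_{13}+g_{23}-g_{12})-\tfrac12\,x_2^1\,(g_{13}-g_{14})-\tfrac14\,x_1^2\,(g_{23}-g_{25}),$$

so $L_y(x_1^2)=1$.

On the other hand, the Gram matrix $Z$ of $(0,0,1)$, $(0,1,1)$, $(1,0,0)$, $(0,1,0)$ has the form (2). Its values $\ell_{ij}(Z)$ on the listed edges are $1,1,2,2,2$, which equal the $d_{ij}^2$. So $Z$ solves the SDP relaxation, yet $X_1=(0,0)^T$. Thus the inclusions in Theorem 1 and Remark 1 are both strict here.

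The second example uses the familiar device of distributions on pairs that have consistent marginals but no joint extension.

*Example 2* Take $x_i^{\rm true}=(i,0)^T$ for $i=1,2,3$, one anchor $x_4=(0,0)^T$, and $\mathcal A=\{(1,2),(1,3),(2,3),(1,4)\}$.

Let $Z$ solve the SDP relaxation and put $v:=a_{12}-a_{23}$. Since $a_{13}=a_{12}+a_{23}$, the parallelogram law gives

$$v^TZv=2\ell_{12}(Z)+2\ell_{23}(Z)-\ell_{13}(Z)=2+2-4=0.$$

Hence $Zv=0$, and the last two rows read $X_1-2X_2+X_3=0$.

Now let $\sigma$ be a uniformly random sign, and give the three pairs of sensors the distributions

$$(x_1,x_2)\sim\big((\sigma,0),(\sigma,1)\big),\quad (x_2,x_3)\sim\big((\sigma,1),(\sigma,0)\big),\quad (x_1,x_3)\sim\big((\sigma,0),(-\sigma,0)\big).$$

Each sensor has the same marginal in the two pairs that contain it. Taking expectations therefore defines $y_s$ for all monomials involving at most two sensors; set the other entries to zero. This $y$ is feasible for (3). Every prescribed distance holds with probability one, so $L_y(p)=0$ and $y$ is optimal. Its recovered positions are $X_1=X_3=(0,0)^T$ and $X_2=(0,1)^T$, so $X(y)\notin\mathcal P_{\rm sdp}$.

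Together, the examples show that neither of $\mathcal P_{\rm sdp}$ and $\mathcal P_{\rm spmom}$ contains the other in general.

## 7 Conclusion and further remarks

The noiseless comparison of the sparse-SOS and ESDP relaxations reduces to inequality (5). That inequality uses only squares of affine functions of two neighboring sensors, and squares of the polynomials $g_{ij}-t$. Theorem 1 therefore remains true if (4) is imposed on these polynomials alone.

The networks of Sect. 6 are in special position, and we make no claim about generic ones. We have also not addressed the converse of the trace test, which was left open in [3].
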